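# The effect of depth on Gibbs sampling with normal-compound gamma priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The normal-compound gamma prior writes each local variance as a product of $N$ gamma and inverse gamma layers with shapes $c_k$. Its Gibbs sampler updates these layers one at a time. We ask how much this loses against an ideal sampler that draws all layers jointly, and find that in a deep hierarchy it can gain. For a covariate with bounded evidence, we derive the large-$N$ limits of both samplers under the regression posterior. Both move on a time scale of $2\pi^{-2}\sum_k\psi'(c_k)$ sweeps. The blocked sampler converges to a reflected Ornstein–Uhlenbeck process, and the layerwise sampler to a process built from a Brownian motion reflected on its own past. With equal shapes, the limiting Monte Carlo variance of a posterior mean under the layerwise sampler is between $1/2$ and $3/5$ of that under exact blocking. Reversing every second sweep raises the time scale from $N$ to at least order $N^2$.

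## 1 Introduction

Consider the normal linear model
$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where $X=(x_1,\dots,x_p)$ is an $n\times p$ design matrix and many coefficients are expected to be negligible. A common approach gives each $\beta_j$ a normal prior with a random local variance. Examples are the horseshoe (Carvalho et al., 2010) and the horseshoe+ (Bhadra et al., 2017). Alhamzawi and Mohammad (2022) placed such priors in one family of arbitrary depth $N$, the normal-compound gamma (NCG) prior. They derived a Gibbs sampler that visits the layers in turn, and reported generally better predictions at $N=10$ than at $N=2$.

Convergence theory for shrinkage samplers has concentrated on geometric ergodicity in shallow hierarchies (Pal and Khare, 2014; Bhattacharya et al., 2022; Hamura, 2025; Awadelkarim et al., 2026). The closest work on depth is that of Jovanovski and Madras (2014), who bound the convergence rate of a different sampler for a nested gamma hierarchy of depth three or four. Zanella and Roberts (2021) compute rates for Gaussian multilevel models. We know of no earlier scaling limit in the depth of a shrinkage prior.

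The usual advice is to update dependent variables jointly (Liu et al., 1994). It has exceptions (Roberts and Sahu, 1997; see also Mak and Hobert, 2026), and scan order can matter greatly in constructed examples (He et al., 2016). The NCG prior gives a natural test, because the data see the layers only through their product. *What is the price of updating $N$ layers one at a time instead of drawing them jointly?*

In this paper we answer this question for large $N$. A layerwise sweep shifts the fluctuations of the layers along the hierarchy, so that the oldest ones are discarded first. A blocked update mixes old and new fluctuations, and forgets them only exponentially. Section 2 describes the samplers. Section 3 gives their scaling limits, and Section 4 compares their Monte Carlo errors. The proofs are in the Appendix.

## 2 The Compound Gamma Hierarchy on the Logarithmic Scale

In product form, the NCG prior is
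$$\beta_j\mid\sigma^2,z\sim\mathcal N(0,\sigma^2Z_j),\qquad Z_j=\prod_{k=1}^Nz_{kj},\qquad\sigma^2\sim\mathcal{IG}(c_0,d_0),$$
with $c_0,d_0>0$ fixed. The $z_{kj}$ are independent, with law $\mathcal G(c_k,1)$ for odd $k$ and $\mathcal{IG}(c_k,1)$ for even $k$. In the last layer a constant $\phi$ replaces $1$. When every shape is $1/2$, depths $2$ and $4$ give the horseshoe and the horseshoe+ with a fixed global scale.

We compare three samplers, each started from the posterior.

- **Layerwise.** A sweep draws $\beta$, then the layers in a fixed order, then $\sigma^2$, each from its full conditional. This is the sampler of Alhamzawi and Mohammad (2022). Any order of the layers is allowed, and we renumber them so that it is $1,\dots,N$.
- **Blocked.** A sweep draws $\beta$, then all layers from their exact joint conditional, then $\sigma^2$.
- **Forward–backward.** Odd sweeps are layerwise, and even sweeps make the same updates in the opposite order.

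Write $\mathbb E_0$ for prior expectation and $\psi$ for the digamma function. Fix a covariate $j$ and put
$$\xi_k=\log z_{kj}-\mathbb E_0\log z_{kj},\qquad w=\log\frac{\beta_j^2}{2\sigma^2Z_j}-\psi(1/2).$$
Under the prior, $w,\xi_1,\dots,\xi_N$ are independent and centered, with log-concave densities $f_0,f_1,\dots,f_N$. Their variances are $v_0=\pi^2/2$ and $v_k=\psi'(c_k)$. Let
$$V_k=v_1+\dots+v_k,\qquad T_N=V_N/v_0.$$
Thus $T_N=N$ when every shape is $1/2$.

The likelihood depends only on $(\beta,\sigma^2)$. Whatever the data, the update of layer $k$ therefore redraws $(w,\xi_k)$ from $f_0\otimes f_k$ conditionally on $w+\xi_k$. In sweep $s$, let $w_{s,0}$ be the value of $w$ after the update of $\beta$, and let $(w_{s,k},\xi_{s,k})$ be the values after the update of layer $k$. Then
$$w_{s,k}+\xi_{s,k}=w_{s,k-1}+\xi_{s-1,k}.\tag{2}$$

For each sampler, $S_s$ denotes $\log Z_j-\mathbb E_0\log Z_j$ after sweep $s$. The symbols $\mathbb E$ and $\|\cdot\|_r$ refer to the stationary sampler. The standard normal density and distribution function are $\varphi$ and $\Phi$. Constants $c,C>0$ do not depend on $N$, which is taken to be large.

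## 3 Scaling Limits of the Gibbs Samplers

The data and the hyperparameters $c_1,\dots,c_N,\phi$ may depend on $N$. Define the Bayes factor
$$\Lambda_N(b)=P(y\mid\beta_j/\sigma=b)\,/\,P(y\mid\beta_j=0).$$
As $N\to\infty$, we assume:

- **(A1)** The shapes $c_k$ lie in a fixed compact subset of $(0,\infty)$.
- **(A2)** $h_N=-\mathbb E_0\log Z_j/\sqrt{V_N}\to h\in(-\infty,\infty]$.
- **(A3)** $\log n+\log(1+\|x_j\|)=o(\sqrt N)$.
- **(A4)** $\Lambda_N\le C$, and $\sup\{\Lambda_N(b):|b|\ge e^{\delta\sqrt N}\}\to0$ for every $\delta>0$.

For fixed $\phi$, equal shapes give $h=0$. A fixed gamma shape smaller than a fixed inverse gamma shape gives $h=\infty$. Assumption (A4) says that the evidence for covariate $j$ is bounded and that enormous values of its coefficient are excluded. It allows any $p$, and strong signals in other covariates.

**Proposition 1.** *Assume (A1) and (A2).*

*(i) If $(X,y)$ is fixed and $x_j\ne0$, then (A3) and (A4) hold.*

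*(ii) Under (A3) and (A4), the posterior density of $(w,\xi_1,\dots,\xi_N)$ relative to its prior is at most $C$. The posterior of $(\xi_1,\dots,\xi_N)$ is within $o(1)$ in total variation of the prior conditioned on $Z_j\le1$.*

The first theorem shows that a layerwise sweep moves fluctuations a distance $v_0$ along the hierarchy, when layer $k$ is placed at position $V_k$. Define
$$H(s,k)=\sum_{m=1}^sw_{m,0}-\sum_{i=1}^k\xi_{s,i},\qquad s\ge0,\quad 0\le k\le N.$$

**Theorem 1.** *Assume (A1)–(A4). If $|(V_k-v_0s)-(V_{k'}-v_0s')|\le N^{3/4}$, then the layerwise sampler satisfies*
$$\mathbb E\{H(s,k)-H(s',k')\}^2\le CN^{3/4}.$$

Transport of this kind is known for particle systems in equilibrium (Ferrari and Fontes, 1994). Our proof adapts an averaging device from the second-order Boltzmann–Gibbs principle (Gonçalves et al., 2017) and the forward–backward martingale decomposition of Lyons and Zheng (1988). The additional difficulty here is that the likelihood makes each new input $w_{s,0}$ depend on all the layers.

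To describe the limits, let $\nu_h$ be the law of a Brownian motion $A$ on $[0,1]$ conditioned on $A(1)\le h$. Take $A\sim\nu_h$ and Brownian motions $B,B'$, all independent. Set $W(-u)=-A(u)$ for $u\in[0,1]$. For $t\ge0$ define, one unit interval at a time,
$$L(t)=\max_{0\le t'\le t}\{B(t')-W(t'-1)-h\}_+,\qquad W(t)=B(t)-L(t),\qquad\zeta(t)=W(t)-W(t-1).\tag{3}$$
Thus $W$ is a Brownian motion kept below a shifted copy of its own past. Let $\zeta^{\rm b}\le h$ be the reflected Ornstein–Uhlenbeck process
$$\zeta^{\rm b}(t)=A(1)-\int_0^t\zeta^{\rm b}(t')\,dt'+B(t)-B'(t)-L^{\rm b}(t),\tag{4}$$
where $L^{\rm b}$ starts at zero, is nondecreasing, and grows only when $\zeta^{\rm b}=h$. For $h=\infty$, both $L$ and $L^{\rm b}$ vanish.

**Theorem 2.** *Assume (A1)–(A4), and let $\zeta_N(t)=S_{\lfloor tT_N\rfloor}/\sqrt{V_N}$. The following limits hold in law on Skorokhod space.*

*(i) For the layerwise sampler, $\zeta_N\Rightarrow\zeta$. Moreover, for every $t\ge0$ the path $A^t(u)=W(t)-W(t-u)$, $u\in[0,1]$, has law $\nu_h$.*

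*(ii) For the blocked sampler, $\zeta_N\Rightarrow\zeta^{\rm b}$.*

When $h=\infty$, $\zeta$ is the Gaussian process of Slepian (1961), with correlation $(1-t)_+$. Layerwise draws of the standardized $\log Z_j$ taken $T_N$ sweeps apart are then asymptotically independent. Blocked draws still have correlation $e^{-1}$.

**Theorem 3.** *Under (A1)–(A4), the forward–backward sampler satisfies $\mathbb E(S_s-S_0)^2\le C\sqrt s$ for all $s$. In particular, $(S_s-S_0)/\sqrt{V_N}\to0$ in probability whenever $s=o(N^2)$.*

## 4 Monte Carlo Efficiency

The posterior mean of $\beta_j$ is determined by the rare sweeps in which $Z_j$ is not tiny. These sweeps are counted by the reflection terms in (3) and (4). To prove this we use a second set of conditions:

- **(B1)** $(X,y)$ is fixed and $X$ has full column rank.
- **(B2)** (A1) and (A2) hold with $h<\infty$.

Put $\lambda=\varphi(h)/\Phi(h)$, and let $\mathbf e_j$ be the $j$th unit vector.

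**Theorem 4.** *Assume (B1) and (B2). Let $f$ be continuous with $|f(b)|\le C|b|$, and let*
$$\kappa_f=\int_{\mathbb R}f(b)\,\frac{P(y\mid\beta=b\mathbf e_j)}{P(y\mid\beta=0)}\,\frac{db}{|b|}.$$
*Then $\sqrt{V_N}\,\mathbb Ef(\beta_j)\to\lambda\kappa_f$. For each $t>0$, the layerwise draws $\beta_j^{(s)}$ satisfy*
$$\frac{\sqrt{V_N}}{T_N}\sum_{s\le tT_N}f(\beta_j^{(s)})\Rightarrow\kappa_fL(t).$$
*The same holds for the blocked sampler with $L^{\rm b}$ in place of $L$.*

If $\kappa_f\ne0$, the Monte Carlo average divided by its target thus converges to $L(t)/(\lambda t)$. For $f(b)=b$, we have $\kappa_f\neq0$ exactly when $x_j^Ty\ne0$.

We compare the limits through their long-run variances $\mathcal V(Y)=\lim_{t\to\infty}t^{-1}\operatorname{Var}Y(t)$. For independent $A,A^*\sim\nu_h$, let
$$q=\mathbb P\{A(u)+A^*(1-u)<h\text{ for all }u\in[0,1]\mid A\},\qquad\bar q=\mathbb E\{q\mid A(1)\}.$$

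**Theorem 5.** *(i) For finite $h$, we have $\bar q=1-\lambda\Phi(A(1))/\varphi(A(1))$, and the long-run variances are as follows.*

| Posterior mean of | Layerwise | Blocked |
|---|---|---|
| $f(\beta_j)$ | $\mathcal V(L)=\mathbb E(1-q)^2$ | $\mathcal V(L^{\rm b})=2\,\mathbb E(1-\bar q)^2$ |
| $\log Z_j$ | $\mathcal V(\int\zeta)=\mathbb Eq^2$ | $\mathcal V(\int\zeta^{\rm b})=2\,\mathbb E\bar q^2$ |

*(ii) In each row the ratio of the layerwise to the blocked variance is at least $1/2$. In the first row it is at most $\pi/4$ for $h\le0$, and less than $3/5$ for $h=0$. In the second row it is less than $4/5$ for $h\ge0$.*

*(iii) Let $h=\infty$, and let $g\in L^2(\varphi)$ have coefficients $g_m$ in the orthonormal Hermite basis. Then*
$$\mathcal V\Big(\int g(\zeta)\Big)=\sum_{m\ge1}\frac{2g_m^2}{m+1},\qquad\mathcal V\Big(\int g(\zeta^{\rm b})\Big)=\sum_{m\ge1}\frac{2g_m^2}{m}.$$
*The layerwise variance is therefore strictly smaller for every nonconstant $g$.*

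The layerwise formulas in (i) are obtained by the method of Dunlap et al. (2023) for the periodic KPZ equation: we attach a stationary terminal condition and apply the Clark–Ocone formula.

## 5 Concluding Remarks

For a weakly supported covariate, the time scale of the NCG sampler is $T_N$, and exact blocking of the layers does not shorten it. With equal shapes, blocking multiplies the limiting Monte Carlo variance of the posterior mean by a factor between $5/3$ and $2$. The layers should also be visited in the same order in every sweep.

These results concern samplers in equilibrium and covariates satisfying (A4). The variance comparisons let the depth grow first and the run length second. We have not treated burn-in, or Bayes factors that grow with $N$.

## 6 Appendix

We use two facts about log-concave densities on $\mathbb R$. Such a density with variance $V$ is bounded by $V^{-1/2}$. If a sequence of them converges weakly to $\varphi$, then it converges locally uniformly (Cule and Samworth, 2010), and by concavity so do the logarithmic derivatives.

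### Proof of Proposition 1

Let $\Omega=I+X\operatorname{diag}(Z)X^T$, and let $\Omega_0$ be its value at $Z_j=0$. Then
$$P(y\mid Z)\propto(\det\Omega)^{-1/2}(2d_0+y^T\Omega^{-1}y)^{-n/2-c_0}.\tag{5}$$
Under the prior, $\log Z_j/\sqrt{V_N}+h_N\Rightarrow\mathcal N(0,1)$.

(i) Expression (5) is bounded below on $[0,1]^p$, and $\mathbb P_0(Z_i\le1)\to\Phi(h)>0$. Hence $P(y\mid\beta_j=0)\ge c$.

Let $r\ge1$ be the largest eigenvalue of $\Omega_0$, and put $d=\|y/\sigma-bx_j\|$. Given $\beta_j/\sigma=b$, $\sigma^2$ and the other $Z_i$, the density of $y$ is at most
$$\sigma^{-n}r^{-1/2}e^{-d^2/2r}\le\sigma^{-n}\min(1,1/d).$$
Since $\mathbb E_0\sigma^{-n}<\infty$, dominated convergence gives (A4). Condition (A3) is immediate.

(ii) The Bayes factor of $Z_j=z$ against $Z_j=0$ is $\bar\Lambda_N(z)=\int\Lambda_N(\sqrt z\,x)\varphi(x)\,dx$. Put $r=1+z\|x_j\|^2$. Then $\Omega_0\preceq\Omega\preceq r\Omega_0$ and $\det\Omega\le r\det\Omega_0$, so (5) gives
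$$r^{-1/2}\le\bar\Lambda_N(z)\le r^{n/2+c_0}.$$
By (A3), $\bar\Lambda_N\to1$ uniformly on $z\le e^{-\delta\sqrt N}$. By (A4), it is bounded and tends to zero uniformly on $z\ge e^{\delta\sqrt N}$. Therefore $\mathbb E_0|\bar\Lambda_N(Z_j)-1\{Z_j\le1\}|\to0$, which proves the total variation claim.

The relative density of $(w,\xi)$ is $\{\Lambda_N(b)+\Lambda_N(-b)\}/\{2\mathbb E_0\bar\Lambda_N(Z_j)\}$, evaluated at $b=|\beta_j|/\sigma$. It is bounded because the denominator tends to $2\Phi(h)$. ∎

### Three lemmas

Number the individual updates consecutively, and let $\omega_i$ be the state after update $i$. Call a function of the state *null* for an update if it has conditional mean zero given the variables that the update leaves fixed.

**Lemma 1.** *(a) If each $F_i$ is null for update $i$, then $\sum_iF_i(\omega_i)$ and $\sum_iF_i(\omega_{i-1})$ both have second moment $\sum_i\|F_i\|_2^2$.*

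*(b) For arbitrary $F_i$ and $r\in\{2,4\}$,*
$$\Big\|\sum_i\{F_i(\omega_i)-F_i(\omega_{i-1})\}\Big\|_r^2\le C\sum_i\|F_i\|_r^2.$$

*Proof.* The two sums in (a) consist of forward and backward martingale differences, respectively. In (b), subtracting from each $F_i$ its conditional mean makes it null and leaves the sum unchanged. Apply Burkholder's inequality to both martingales. ∎

We also write $\mathbb E_0$ for expectation over the layer updates of one sweep started from the prior.

**Lemma 2.** *(a) Under $\mathbb E_0$, the variables $\xi_{s,1},\dots,\xi_{s,k}$ are independent with their prior laws. They are jointly independent of $\big((w_{s,i})_{i\ge k},(\xi_{s,i})_{i>k}\big)$.*

*(b) There is $\rho<1$, independent of $N$, such that every centered $\chi\in L^2(f_0)$ satisfies*
$$|\mathbb E_0\chi(w_{s,k})\chi(w_{s,k'})|\le\rho^{|k-k'|}\mathbb E_0\chi(w)^2.$$

*(c) Every nonnegative function $F$ of the values of $(w,\xi)$ during the layer updates of one sweep satisfies $\mathbb EF\le C\,\mathbb E_0F$.*

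*Proof.* Each layer update preserves the product prior, and the updates after layer $k$ do not involve $\xi_1,\dots,\xi_k$. This gives (a). Part (c) follows from Proposition 1(ii), since the layer updates do not involve the data.

Under $\mathbb E_0$, the sequence $(w_{s,k})_k$ is a Markov chain. Its $k$th kernel $Q$ adds an independent $\xi\sim f_k$ and redraws $w$ given the sum. This kernel is self-adjoint and positive on $L^2(f_0)$. We bound its conductance by the argument of Lovász and Simonovits (1993).

Since $f_k$ is bounded and unimodal, there is a uniform $\delta>0$ such that $Q(w,\cdot)$ and $Q(w',\cdot)$ are within $1/2$ in total variation when $|w-w'|\le\delta$. For a Borel set $E$, the sets
$$E_1=\{w\in E:Q(w,E^c)<1/4\},\qquad E_2=\{w\notin E:Q(w,E)<1/4\}$$
are therefore at distance at least $\delta$. By log-concave isoperimetry, the remainder $E_3$ satisfies $f_0(E_3)\ge c\min\{f_0(E_1),f_0(E_2)\}$. The stationary flow from $E$ to $E^c$ is at least $f_0(E_3)/8$, hence at least $c\min\{f_0(E),f_0(E^c)\}$. Cheeger's inequality now bounds the norm of $Q$ on centered functions by a uniform $\rho<1$. ∎

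**Lemma 3.** *Let $\chi\in L^2(f_0)$ and $\alpha_k\in L^2(f_k)$ be centered, with norms at most $C$. Let the numbers $a_{s,k}$ be supported on $T$ sweeps and vanish for $k>N-\ell$. Then*
$$\Big\|\sum_{s,k}a_{s,k}\alpha_k(\xi_{s,k})\chi(w_{s,k})\Big\|_2^2\le C\Big(\ell+\frac T\ell\Big)\sum_{s,k}a_{s,k}^2.$$

*Proof.* Suppress $s$ and write $\chi_k=\chi(w_{s,k})$. Substitute the identity
$$\chi_k=\frac1\ell\sum_{i=k+1}^{k+\ell}\chi_i-\sum_{i=k+1}^{k+\ell}\frac{k+\ell+1-i}{\ell}(\chi_i-\chi_{i-1}).$$
The resulting coefficient of $\chi_i-\chi_{i-1}$ depends only on $\xi_{i-\ell},\dots,\xi_{i-1}$, which the update of layer $i$ leaves fixed. Its prior second moment is at most $C\sum_{k=i-\ell}^{i-1}a_k^2$. By Lemmas 1(b) and 2(c), these terms, summed over all sweeps, have second moment at most $C\ell\sum a_{s,k}^2$.

What remains in one sweep is
$$R=\sum_iY_i\chi_i,\qquad Y_i=\frac1\ell\sum_{k=i-\ell}^{i-1}a_k\alpha_k(\xi_k).$$
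For $i\le i'$, split $Y_{i'}=Y^-+Y^+$ into its terms with $k\le i$ and $k>i$. By Lemma 2(a), the term with $Y^+$ has mean zero in
$$\mathbb E_0(Y_i\chi_iY_{i'}\chi_{i'})=\mathbb E_0(Y_iY^-)\,\mathbb E_0(\chi_i\chi_{i'}).$$
Since $\mathbb E_0(Y^-)^2\le\mathbb E_0Y_{i'}^2$, Lemma 2(b) and (c) give
$$\mathbb ER^2\le C\sum_i\mathbb E_0Y_i^2\le C\ell^{-1}\sum_ka_k^2.$$
The Cauchy–Schwarz inequality over the $T$ sweeps completes the proof. ∎

### Proof of Theorem 1

For $0\le k\le N$, define the score and the Stein kernel
$$\theta_k=-f_k'/f_k,\qquad\tau_k(x)=\frac1{f_k(x)}\int_x^\infty uf_k(u)\,du.$$
Under $f_k$, the functions $\theta_k$ and $\tilde\tau_k=\tau_k-v_k$ are centered and have uniformly bounded fourth moments. Indeed, $\theta_k$ is a centered gamma variable up to sign. Also $0\le\tau_k(x)\le C(1+|x|)$, because $|\theta_k|\ge c$ outside a fixed interval.

Differentiate $\{v_k\tau_0(w)+v_0\tau_k(\xi_k)-v_0v_k\}f_0(w)f_k(\xi_k)$ along a line on which $w+\xi_k$ is constant. The derivative integrates to zero, and $(\tau_kf_k)'=-xf_k$. It follows that
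$$v_kw-v_0\xi_k+v_0\tilde\tau_k(\xi_k)\theta_0(w)-v_k\theta_k(\xi_k)\tilde\tau_0(w)$$
is null for the update of layer $k$. Take $\ell=\lceil\sqrt N\rceil$. For coefficients as in Lemma 3 with $T\le CN$, Lemmas 1(a) and 3 give
$$\Big\|\sum_{m,i}a_{m,i}(v_iw_{m,i}-v_0\xi_{m,i})\Big\|_2^2\le C\sqrt N\sum_{m,i}a_{m,i}^2.\tag{6}$$

Put $D=N^{3/4}$. If $s=s'$, the theorem follows from Lemma 2(c), so let $s<s'$. Let $u_s$ and $u_{s'}$ be the points of $[0,V_{N-\ell}-D]$ nearest to $V_k$ and $V_{k'}$. Interpolate linearly to define $u_m$ for $s\le m\le s'$. The slope $v$ satisfies $|v-v_0|(s'-s)\le CD$.

Fix a smooth nondecreasing $g$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$g_{m,i}=g\Big(\frac{V_i-u_m}D\Big),\qquad\bar H_m=\sum_{i=1}^N(g_{m,i}-g_{m,i-1})H(m,i).$$
The difference $\bar H_s-H(s,k)$ combines $O(D)$ of the variables $\xi_{s,i}$ with bounded coefficients. Its second moment is therefore $O(D)$, and the same holds at $(s',k')$.

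By (2), $H(m,i)-H(m-1,i)=w_{m,i}$. Summation by parts gives
$$\bar H_m-\bar H_{m-1}=\sum_i(g_{m-1,i}-g_{m-1,i-1})w_{m,i}+\sum_i(g_{m,i-1}-g_{m-1,i-1})\xi_{m,i}.$$
With $a_{m,i}=D^{-1}g'((V_i-u_{m-1})/D)$, the two coefficients are $v_ia_{m,i}$ and $-v_0a_{m,i}$. The errors in this statement have size $O(D^{-2}+|v-v_0|/D)$ and occur at $O(D)$ values of $i$. By Lemma 2 and the triangle inequality over $m$, their total $L^2$ norm is at most
$$C(s'-s)\sqrt D\,(D^{-2}+|v-v_0|/D)\le C\sqrt D.$$
Finally, $\sum a_{m,i}^2\le CN/D$, so (6) bounds the second moment of the main term by $CN^{3/2}/D=CN^{3/4}$. ∎

### Proof of Theorem 2

**Lemma 4.** *Let $h$ be finite, and let $A\sim\nu_h$ be independent of $B$. Put $Y(t)=B(t)+A(1-t)$ and $Y^h(t)=Y(t)-\max_{[0,t]}(Y-h)_+$. Then $Y^h(t)$ has the law of $A(1)$ for each $t\in[0,1]$.*

*Proof.* Remove the conditioning on $A(1)=Y(0)$, and let $t>0$. Then $Y$ is Gaussian with covariance $1-|t-t'|$. The pair $(Y(0),Y(t))$ has density
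$$\pi_t(x,x')\propto\exp\Big\{-\frac{(x+x')^2}{4(2-t)}-\frac{(x-x')^2}{4t}\Big\}.$$
A covariance calculation shows that, given this pair, the path on $[0,t]$ is a Brownian bridge with variance rate $2$.

Fix $z<h$ and put $d=h-z$. We have $Y^h(t)>z$ exactly when $Y(t)>z$ and $\max_{[0,t]}Y<Y(t)+d$. For $x\le h$ and $x'>z$, the bridge reaches $x'+d$ with probability
$$e^{-d(x'+d-x)/t}=\pi_t(x-d,x'+d)/\pi_t(x,x').$$
Hence
$$\mathbb P\{Y(0)\le h,\,Y^h(t)>z\}=\mathbb P\{Y(0)\le h,\,Y(t)>z\}-\mathbb P\{Y(0)\le z,\,Y(t)>h\}.$$
By exchangeability of the pair, the right side equals $\Phi(h)-\Phi(z)$. ∎

The first two steps below apply to both samplers.

*Step 1: tightness.* The sum $w+\sum_k\xi_k$ changes only at the updates of $\beta$ and $\sigma^2$, where its change equals that of $w$. Since $\|w\|_4\le C$, Lemma 1(b) gives $\|S_{s'}-S_s\|_4\le C|s'-s|^{1/2}$. By Kolmogorov's criterion, $\zeta_N$ is tight with continuous limits.

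*Step 2: the input below the boundary.* In sweep $s$, generate $\beta_j/(\sigma\sqrt{Z_j})$ as $\mu_s+\varsigma_sG_s$. Here $G_s$ is standard normal and independent of the past, and
$$\mu_s=\sqrt{Z_j}\,x_j^T\Omega^{-1}y/\sigma,\qquad\varsigma_s^2=1-Z_jx_j^T\Omega^{-1}x_j.$$
Put $e_s=\log(G_s^2/2)-\psi(1/2)$ and
$$W_N(t)=V_N^{-1/2}\sum_{s\le tT_N}w_{s,0},\qquad B_N(t)=V_N^{-1/2}\sum_{s\le tT_N}e_s.$$
Then $B_N$ converges to a standard Brownian motion, and $w_{s,0}-e_s=2\log|\varsigma_s+\mu_s/G_s|$.

We have $1-\varsigma_s^2\le Z_j\|x_j\|^2$ and $\mu_s^2\le Z_j\|x_j\|^2Q_s$, where $Q_s=y^T\Omega^{-1}y/\sigma^2$. The inverse gamma posterior of $\sigma^2$ given $Z$ gives $\mathbb EQ_s\le n+2c_0$. With probability tending to one, therefore, $Q_s\le nN^2$ and $|G_s|\ge N^{-2}$ throughout any given $O(N)$ sweeps.

If $\zeta_N\le h'<h$, then $Z_j\le e^{-c\sqrt N}$. By (A3), for fixed $t<t'$ and $h'<h$,
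$$1\Big\{\sup_{[t,t']}\zeta_N\le h'\Big\}\,\big\{(W_N-B_N)(t')-(W_N-B_N)(t)\big\}\to0\quad\text{in probability}.\tag{7}$$
The same bounds and Proposition 1(ii) give $w_{s,0}-e_s\to0$ in probability for a single sweep. This also holds in $L^2$, because fourth moments are bounded.

*Step 3: the layerwise limit.* Let $k(u)=\max\{k:V_k\le uV_N\}$, and define
$$A_N^t(u)=V_N^{-1/2}\sum_{i\le k(u)}\xi_{\lfloor tT_N\rfloor,i},\qquad W_N(-u)=-A_N^0(u),\qquad u\in[0,1].$$
Proposition 1(ii) and the invariance principle give $A_N^t\Rightarrow\nu_h$. For fixed $t$ and $u$, Theorem 1 gives
$$A_N^t(u)=W_N(t)-W_N(t-u)+o_P(1).\tag{8}$$

Take a subsequence along which $(\zeta_N,B_N,A_N^0)\Rightarrow(\zeta,B,A)$. Define a continuous $W$ by $W(-u)=-A(u)$ and $W(t)=W(t-1)+\zeta(t)$. We must prove that it satisfies (3).

Iterating (8) with $u=1$ shows that $W_N$ converges to $W$ in finite-dimensional distributions, jointly with the other processes. By (8) again, $A^t=W(t)-W(t-\cdot)$ has law $\nu_h$ and is independent of the increments of $B$ after $t$. By (7) at rational times, $B-W$ is constant on every interval on which $\zeta<h$. This finishes the case $h=\infty$.

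For finite $h$, fix an integer $m\ge0$ and put $Y(t)=B(m+t)-B(m)+A^m(1-t)$ for $t\in[0,1]$. Then
$$\zeta(m+t)=Y(t)-\{(B-W)(m+t)-(B-W)(m)\}.$$
The difference $\zeta(m+t)-Y^h(t)$ is continuous and starts at zero. On an interval where it is negative, $\zeta<h$. There $\zeta$ has the increments of $Y$, which dominate those of $Y^h$, so the difference is nondecreasing. It can therefore never become negative.

Thus $\zeta(m+t)\ge Y^h(t)$. By Lemma 4 the two sides have the same law, so they are equal almost surely. Consequently $B-W$ is nondecreasing and grows only when $\zeta=h$. Skorokhod's reflection lemma gives (3).

*Step 4: the blocked limit.* Let $w_s^+$ be the value of $w$ after the block update. Put $U_s=(w_s^++S_s)/\sqrt{V_N}$, which this update leaves fixed. If $g_N$ is the prior density of $\sum_k\xi_k/\sqrt{V_N}$, then the conditional density of $w_s^+$ given $U_s=x$ is proportional to
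$$f_0(w)\,g_N(x-w/\sqrt{V_N})/g_N(x).$$
By the two log-concavity facts, $\sqrt{V_N}\{g_N(x-w/\sqrt{V_N})/g_N(x)-1\}$ tends to $xw$ and is bounded by $C|w|$, uniformly for bounded $x$. Hence, for $\chi\in L^2(f_0)$ and uniformly for bounded $x$,
$$\mathbb E\{\chi(w_s^+)\mid U_s=x\}=\mathbb E_0\chi(w)+V_N^{-1/2}\big[x\,\mathbb E_0\{w\chi(w)\}+o(1)\big].\tag{9}$$

Now $S_s-S_{s-1}=w_{s,0}-w_s^+$, and $\max_{s\le CN}|w_s^+|=o_P(\sqrt N)$. Applying (9) to $\chi(w)=w$ gives
$$\zeta_N(t)=\zeta_N(0)-\int_0^t\zeta_N+W_N(t)-B_N'(t)+o_P(1),$$
where $B_N'(t)=V_N^{-1/2}\sum_{s\le tT_N}\{w_s^+-\mathbb E(w_s^+\mid U_s)\}$. The martingales $B_N$ and $B_N'$ move at different updates. Their unscaled increments have bounded fourth moments, and conditional variances tending to $v_0$ by (9). By the martingale functional central limit theorem, they converge to independent Brownian motions $B,B'$, independent of the initial value.

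In any subsequential limit, (7) again makes $B-W$ constant while the limit of $\zeta_N$ is below $h$. As in Step 3, the difference between this limit and the solution of (4) is nondecreasing wherever it is negative. So the limit dominates $\zeta^{\rm b}$. At every time both have the law of $A(1)$, which is stationary for (4), and hence they coincide. ∎

We have also shown that $(B_N-W_N)(t)\Rightarrow L(t)$ for the layerwise sampler, and that $(B_N-W_N)(t)\Rightarrow L^{\rm b}(t)$ for the blocked sampler.

### Proof of Theorem 3

Let $\ell=\lceil\sqrt s\rceil$ and $g_k=\min\{1,k/\ell,(N+1-k)/\ell\}$. Let $F_m$ be the value of $\sum_kg_k\xi_k$ after sweep $m$. Then $\|S_m-F_m\|_2^2\le C\ell$. In a forward sweep, (2) gives
$$F_m-F_{m-1}=\sum_{k=0}^N(g_{k+1}-g_k)w_{m,k},$$
so $\|F_m-F_{m-1}\|_2^2\le C/\ell$ by Lemma 2. By time reversal, the same holds in a backward sweep.

The backward kernel is the adjoint of the forward kernel. For odd $m$, the variables $F_{m+1}-F_m$ and $F_{m-1}-F_m$ therefore have the same conditional mean given the state after sweep $m$. Subtracting this mean writes $F_{m+1}-F_{m-1}$ as a forward martingale difference minus a backward one, each with second moment at most $C/\ell$. Summing over odd $m$, and adding one last sweep if $s$ is odd, gives $\|F_s-F_0\|_2^2\le Cs/\ell$. Hence $\|S_s-S_0\|_2^2\le C(\ell+s/\ell)\le C\sqrt s$. ∎

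### Proof of Theorem 4

By Proposition 1(i), the preceding results apply to every covariate. Write $\eta=(\beta,\sigma^2)$, $u=\log\beta_j^2$ and $\varrho=\log\sigma^2$. Let $M(\eta)$ be the likelihood times the prior density of $\varrho$.

Let $\mathcal F$ consist of the functions $F(\eta)$, continuous on $\{\beta_j\ne0\}$, such that for some $m$
$$|F|\le C|\beta_j|\,(1+\sigma^{-1}+\|y-X\beta\|/\sigma)^m.$$
Let $\mathcal F_0$ be the subclass obtained by replacing $|\beta_j|$ with $\min(|\beta_j|,1)$. Define
$$\mu(F)=\frac{\lambda}{P(y\mid\beta=0)}\iint(FM)(b\mathbf e_j,e^\varrho)\,\frac{db}{|b|}\,d\varrho.$$

*Step 1: posterior expectations.* Let $\hat\beta$ be the least squares estimate. By (B1), every $F\in\mathcal F$ satisfies
$$|F|\,P(y\mid\eta)\le F^\sharp:=C|\beta_j|(1+\sigma^{-1})^m\sigma^{-n}e^{-c(\beta_j-\hat\beta_j)^2/\sigma^2}.$$
This envelope is integrable against $db/|b|$ times the prior of $\sigma^2$.

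Given $\sigma^2$, the prior density of $\beta_j$ at $b$, multiplied by $\sqrt{V_N}|b|$, is at most one and tends to $\varphi(h)$. Each other $|\beta_i|$ converges in law to a variable equal to $0$ with probability $\Phi(h)$ and to $\infty$ otherwise. The product $F\,P(y\mid\eta)$ vanishes as $\beta\to\infty$. Likewise, $P(y)\to\Phi(h)^pP(y\mid\beta=0)$. Dominated convergence gives
$$\sqrt{V_N}\,\mathbb EF\to\mu(F),\qquad F\in\mathcal F.\tag{10}$$
This proves the first assertion. It also shows that $\|F\|_4\to0$ for $F\in\mathcal F_0$.

*Step 2: averaging out $w$.* Let $\langle F\rangle$ denote $V_N^{-1/2}$ times the sum of $F$ over the first $\lfloor tT_N\rfloor$ sweeps, with $\eta$ taken during the layer updates. Let $w^{(i)}$ be the variable $w$ of covariate $i$, taken either just before or just after those updates. We claim that
$$\langle F\chi(w^{(i)})\rangle\to0\text{ in }L^1\quad\text{for }F\in\mathcal F_0\text{ and centered }\chi\in L^4(f_0).\tag{11}$$

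For the layerwise sampler, replace $\chi(w^{(i)})$ by its average $\bar\chi$ over the first, or last, $\ell$ layer updates. These updates leave $F$ fixed, so by Lemma 1(b) the error has norm at most $C\sqrt\ell\,\|F\|_4$. The remaining term has $L^1$ norm at most $C\sqrt N\,\mathbb E_0(F^\sharp|\bar\chi|)$.

Condition on $\sigma^2$ and on the variables $(w,\xi_k)$ involved in these $\ell$ updates. The other $N-\ell$ layers give $u$ a conditional prior density of at most $CN^{-1/2}$. The remaining term is therefore at most $C\mathbb E_0|\bar\chi|\le C\ell^{-1/2}$, by Lemma 2(b). Let $N\to\infty$ and then $\ell\to\infty$.

For the blocked sampler, Lemma 1(a) lets us replace $\chi(w^{(i)})$ by $\bar\chi=\mathbb E\{\chi(w^{(i)})\mid\eta\}$. We again bound $\sqrt N\,\mathbb E_0(F^\sharp|\bar\chi|)$. If $i\ne j$, the two factors are independent under the prior, and $\mathbb E_0|\bar\chi|\to0$ by (9). If $i=j$, then (9) gives $\bar\chi\to0$ uniformly on compact sets of $(u,\varrho)$. Outside such a set, replace $|\bar\chi|$ by $|\chi(w)|$ using Jensen's inequality, and condition on $(w,\sigma^2)$. The contribution is bounded by a tail integral of $F^\sharp$. This proves (11).

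*Step 3: a local ergodic theorem.* We show that
$$\langle F\rangle\to0\text{ in }L^1\quad\text{whenever }F\in\mathcal F\text{ and }\mu(F)=0.\tag{12}$$
Let $a$ be a smooth compactly supported function of $(u,\varrho)$, possibly depending on the sign of $\beta_j$. Given the layers, the density of $(\log\beta_1^2,\dots,\log\beta_p^2,\varrho)$ and the signs is proportional to $M\prod_if_0(w^{(i)})$. Integration by parts shows that
$$\frac{\partial_u(aM)}M-a\,\theta_0(w^{(j)}),\qquad\frac{\partial_\varrho(aM)}M+a\sum_i\theta_0(w^{(i)})$$
are null for the updates of $\beta$ and $\sigma^2$, respectively. By Lemma 1(a) and (11), conclusion (12) holds for $\partial_u(aM)/M$ and $\partial_\varrho(aM)/M$, which belong to $\mathcal F_0$.

It also holds for $a\operatorname{sign}(\beta_j)M^-/(M+M^-)$, where $a\ge0$ does not depend on the sign and $M^-$ is $M$ with the sign of $\beta_j$ reversed. Indeed, this function is itself null for the update of $\beta$.

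The measure $\mu$ lives on two copies of the $(u,\varrho)$ plane, one for each sign, and has density proportional to $M$. Every smooth compactly supported function on $\mathbb R^2$ with integral zero is the divergence of a smooth compactly supported field. The first two families thus give all such test functions with $\mu$-integral zero on each plane. The third has opposite nonzero integrals on the two planes.

Their span is therefore dense among the functions in $L^1(\mu)$ with integral zero. Since $\limsup\mathbb E|\langle F\rangle|\le C\mu(|F|)$ by (10), statement (12) follows.

*Step 4: the reflection term.* Let $\alpha(u)$ be smooth, equal to $1$ for $u\le0$ and to $0$ for $u\ge1$. Then $1-\alpha$ and $F_*=\partial_u(\alpha M)/M$ belong to $\mathcal F_0$. Integrating in $u$ on both planes gives $\mu(F_*)=-\lambda$.

Differentiating $\alpha M\tau_0f_0$ in $w$ shows that $K=\alpha w-\tau_0(w)F_*$ is null for the update of $\beta$. Just after this update,
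$$w-e_s-v_0F_*=(K-e_s)+(1-\alpha)w+\tilde\tau_0(w)F_*.$$
The terms $K-e_s$ are martingale differences. Their $L^2$ norm tends to zero, by Step 1 above and Step 2 of the proof of Theorem 2. The other two terms are covered by (11). Hence
$$v_0\langle F_*\rangle=W_N(t)-B_N(t)+o_P(1).$$
Apply (12) to $f(\beta_j)+\kappa_fF_*$. This gives $v_0\langle f(\beta_j)\rangle=\kappa_f(B_N-W_N)(t)+o_P(1)$, and the remark after the proof of Theorem 2 completes the argument. ∎

### Proof of Theorem 5

(i) Put $a=h-A(1)$ and $a^*=h-A^*(1)$. Given these values, $h-A(u)-A^*(1-u)$ is a Brownian bridge from $a^*$ to $a$ with variance rate $2$. It stays positive with probability $1-e^{-aa^*}$. Integrating over $a^*$ gives the stated formula for $\bar q$.

As a function of $x=A(1)$, it satisfies $\bar q(h)=0$ and $\bar q'-x\bar q=-x-\lambda$. Itô's formula for an antiderivative of $\bar q$ gives
$$\int_0^t\zeta^{\rm b}=-\lambda t+\int_0^t\bar q(\zeta^{\rm b})\,d(B-B')+O(1),$$
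where $O(1)$ means bounded in $L^2$ uniformly in $t$. Together with (4), this proves the blocked column.

For the layerwise column, fix $t>2$. Let the continuous path $\Gamma$ equal $W$ on $[-1,0]$ and $B$ on $[0,t]$. Continue it on $[t,t+1]$ with the increments of an independent draw from $\nu_h$. Write $\Gamma(I)$ for its increment over an interval $I$. Define
$$\Psi(J)=\Gamma(J)-\max_{\mathcal P}\sum_{I\in\mathcal P}\{\Gamma(I)-h\},$$
where $\mathcal P$ ranges over the packings of $J$ by unit intervals with disjoint interiors, including the empty packing.

For $J=[-1,r]$ the maximum vanishes when $r\le0$. For $0\le r\le t$, splitting off the last interval shows that it satisfies the recursion for $L(r)$ in (3). Thus $\Psi([-1,r])=W(r)-W(-1)$.

For $r\in[0,t]$, put $A^*(u)=\Psi([r,t+1])-\Psi([r+u,t+1])$. The law $\nu_h$ is invariant under reversing the order of increments. By Theorem 2(i) applied backwards in time, $A^*$ has law $\nu_h$. It is independent of $\mathcal H_r$, the history of $\Gamma$ up to time $r$.

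Write $\Psi=\Psi([-1,t+1])$, which is a minimum over packings. The best packing containing $[r-u,r+1-u]$ has value
$$\Psi([-1,r])+\Psi([r,t+1])+h-A^r(u)-A^*(1-u).$$
The best packing with $r$ interior to none of its intervals has the value given by the first two terms. Let $E_r$ be the event that $\min_u\{h-A^r(u)-A^*(1-u)\}>0$. This minimum is almost surely nonzero. By Fubini's theorem, almost surely every optimal packing leaves uncovered the same part of $[0,t]$ up to a null set, namely $\{r:E_r\text{ occurs}\}$.

Now $\Psi$ is a minimum of affine functionals of $B$ over a compact family, and is Lipschitz in the uniform norm. Its Malliavin derivative at $r$ is therefore $1_{E_r}$. The Clark–Ocone formula gives
$$\mathbb E(\Psi\mid\mathcal H_t)=\mathbb E(\Psi\mid\mathcal H_0)+\int_0^tq(A^r)\,dB(r).$$
Removing a unit of length from one end of $J$ destroys at most one interval of a packing. Hence $\Psi$ differs by $O(1)$ both from $W(t)$ and from $\Psi([0,t])$, and the latter is independent of $\mathcal H_0$. It follows that
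$$W(t)-\mathbb EW(t)=\int_0^tq(A^r)\,dB(r)+O(1).$$
Finally, $L=B-W$ and $\int_0^t\zeta=W(t)-\int_0^1(A^t-A^0)=W(t)+O(1)$. The Itô isometry gives the layerwise column.

(ii) The lower bounds follow from Jensen's inequality. For the upper bounds, let $a_1,a_2$ be independent copies of $a$, and let $\bar q_1,\bar q_2$ be the corresponding values of $\bar q$, which is increasing in $a$. Put $m=\mathbb Eq$ and $d=\frac12\mathbb E|\bar q_1-\bar q_2|$.

The quantity $\mathbb Eq^2$ is the probability that two independent copies of $A^*$ both satisfy the defining inequality with the same $A$. Conditioning on the three endpoints gives
$$\mathbb Eq^2\le\mathbb E\{1-e^{-a\min(a_1,a_2)}\}=\mathbb E\min(\bar q_1,\bar q_2)=m-d.$$
If $G$ is the distribution function of $\bar q$, then $d=\operatorname{Cov}(\bar q,2G(\bar q))$, so $\operatorname{Var}\bar q\ge3d^2$. The ratios in the two rows therefore satisfy
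$$R_1\le\frac{1-m-d}{2(1-m)^2+6d^2},\qquad R_2\le\frac{m-d}{2m^2+6d^2}.\tag{13}$$

By (i), $1-\bar q$ equals $\lambda$ times the survival function of $a$ divided by its density. Hence $1-m=\lambda\mathbb Ea$ and $1-m+d=2\lambda\mathbb E\min(a_1,a_2)$. That is,
$$d=\gamma(1-m),\qquad\gamma=\frac{2\,\mathbb E\min(a_1,a_2)}{\mathbb Ea}-1.$$
At $h=0$ the variable $a$ is half-normal, so $1-m=2/\pi$ and $\gamma=3-2\sqrt2$. Then (13) gives
$$R_1\le\frac{\pi(1-\gamma)}{4(1+3\gamma^2)}<0.598.$$

In general $a$ has density proportional to $e^{ha-a^2/2}$ on $(0,\infty)$, so it increases stochastically with $h$. For $h\le0$ we get $1-m=\mathbb Ee^{-a_1a_2}\ge2/\pi$, and hence $R_1\le\pi/4$.

For $h\ge0$, the logarithm of the ratio of the density of $a/\mathbb Ea$ to its density at $h=0$ is a concave quadratic. The two laws have equal means, so the first is smaller in convex order. Since the minimum is concave, $\gamma\ge3-2\sqrt2>1/6$. Substitute $d\ge(1-m)/6$ in (13). The claim $R_2<4/5$ reduces to $52m^2-43m+9>0$, which holds because the discriminant is $-23$.

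(iii) A stationary standard Gaussian process with correlation $r(t)$ gives $g$ the autocovariance $\sum_{m\ge1}g_m^2r(t)^m$. Integrate over $t\in\mathbb R$ with $r(t)=(1-|t|)_+$ and with $r(t)=e^{-|t|}$. ∎
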